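# How Much Reciprocity Does Project Selection Need? Sharp Thresholds in Random Hedonic Project Games

Claude

*Autonomous unpublished manuscript*

**Abstract**

In a hedonic project game, agents split the reward of the project they join and hold additive preferences over their teammates. Symmetric preferences give a potential function, and hence pure equilibria. We determine how much of this symmetry typical instances need. Let preferences be Gaussian, let $\rho$ be the correlation between $i$'s value for $k$ and $k$'s value for $i$, and let the number of agents and then the number of projects grow. We prove three sharp thresholds. Approximate pure Nash equilibria exist if and only if $\rho\ge0$. One pass of selfish choices, followed by a small repair, finds one if and only if $\rho\ge1/2$. The threshold for online and stable algorithms is exactly $\rho=1/3$. From that value on, an explicit rule succeeds in nearly linear time. Below it, every online rule and every $o(\sqrt n)$-Lipschitz rule fails, regardless of running time.

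## 1 INTRODUCTION

A company opens its annual innovation week. Each project has a fixed prize, to be divided among its team, and employees enter the hall one after another. You look at the teams formed so far and join the people you like best. They may not like you as much, and those who arrive later will change your team again. By evening, would anyone rather be somewhere else? If so, would it have helped to think about your teammates' wishes as well as your own?

Valizadeh et al. [2026] introduced *hedonic project games* for such situations and studied learning under symmetric preferences. When the two directions of a preference differ by up to $\delta$, their approximate-potential argument loses a term of order $(n-1)\delta$. In random instances the gains from deviating have order $\sqrt n$, so this argument needs $\delta$ to vanish as $n$ grows. It says nothing when liking is only partly returned.

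We settle the partly reciprocal case for Gaussian instances with many projects. Table 1 summarises the results.

Table 1: Reciprocity thresholds for approximate pure Nash equilibria.

| Statement | Holds | Fails | Reference |
|---|---|---|---|
| An equilibrium exists | $\rho\ge0$ | $\rho<0$ | Theorem 1 |
| An online or stable rule finds one | $\rho\ge1/3$ | $\rho<1/3$ | Theorems 2, 3 |
| A selfish pass finds one | $\rho\ge1/2$ | $\rho<1/2$ | Corollary 1 |

In the last two rows, the rule may afterwards move a small fraction of the agents.

The rule that reaches $1/3$ is simple. Give the agent arriving at time $t\in[0,1]$ the number $\xi\in[0,1]$ that solves $t=(1-\xi)^2(1+\xi/2)$. When agent $i$ compares teams, she counts her own preferences in full, and she counts the preference of an earlier agent $k$ for her with weight $(\xi_i/\xi_k)^2$. At $\rho=1/3$, she collects a fraction $1-\xi_i$ of the value she needs on arrival. Later arrivals supply exactly the remaining fraction $\xi_i$. The same weights, used as a dual certificate, give the matching lower bound.

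## 2 RELATED WORKS

Symmetric additively separable hedonic games have Nash stable partitions [Bogomolnaia and Jackson, 2002], and project games model competition for shared rewards [Bilò et al., 2023]. Without symmetry, deciding existence is NP-complete [Sung and Dimitrov, 2010]. Learning algorithms have been developed online [Cohen and Agmon, 2025, Valizadeh et al., 2026] and offline [Cohen, 2026], and the last paper notes that its pure-strategy analysis does not extend to asymmetric preferences. General tools include near-potential games [Candogan et al., 2013] and purification in Lipschitz games [Azrieli and Shmaya, 2013]. However, their error bounds in our model exceed the gain a typical agent has in a random assignment.

Bullinger and Kraiczy [2024] study random hedonic games with independent preferences and any number of coalitions. With two projects, our social term is an asymmetric spin glass. Gutfreund et al. [1988] computed its expected number of fixed points, which is exponential for $\rho>0$, so the threshold $0$ is anticipated by that first-moment calculation. Garnier-Brun et al. [2024] study learning in this game by physics methods. Rigorous work on its local optima concerns the symmetric case [Minzer et al., 2023, Huang and Sellke, 2025b]. To our knowledge, no sharp algorithmic threshold in $\rho$ was known.

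The closest results are for optimisation. Gamarnik and Li [2018] analyse a greedy search for a submatrix with large average, and Bhamidi et al. [2025] prove it optimal among online algorithms. Addario-Berry and Maillard [2020] find an analogous threshold in the continuous random energy model. Huang and Sellke [2025a] prove tight bounds for Lipschitz and overlap-concentrated algorithms in spin glasses; our gradual rules adapt their class. These works maximise a single objective, whereas an equilibrium imposes one constraint per agent. The constant $1/3$ comes from that difference.

Our proofs also use planting [Achlioptas and Coja-Oghlan, 2008], a second moment over overlap matrices [Achlioptas and Naor, 2005], its amplification by concentration [Frieze, 1990], and Gaussian conditioning [Bolthausen, 2014].

## 3 DEFINITIONS AND NOTATION

Sections 3.1 and 3.2 define the model. Section 3.3 treats existence and Section 3.4 gives the algorithm. Longer proofs are in the Appendix.

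### 3.1 STATIC GAME MODEL

There are $n$ agents and $m$ projects. A profile $\mathbf s\in[m]^n$ induces coalitions $C_j=\{i:s_i=j\}$. Following Valizadeh et al. [2026], with social coefficient $\gamma=1$,

$$u_i(\mathbf s)=\frac{r(s_i)}{|C_{s_i}|}+\sum_{k\in C_{s_i}\setminus\{i\}}p_{ik},\qquad \mathsf{NG}(\mathbf s)=\max_{i,j}\big(u_i(j,\mathbf s_{-i})-u_i(\mathbf s)\big).$$

Thus the Nash gap $\mathsf{NG}$ is a maximum over all agents.

### 3.2 RANDOM PREFERENCE MODEL

Fix the *reciprocity* $\rho\in(-1,1]$. The pairs $(p_{ik},p_{ki})$ are independent, and each consists of two standard Gaussians with correlation $\rho$. Every reward is $r(j)=n^{3/2}$, so for fixed $m$ both terms of the utility have order $\sqrt n$. Uniform mixing is then an exact mixed equilibrium whatever the preferences, which is why we study pure profiles.

We add independent diagonal entries $p_{ii}\sim\mathcal N(0,1+\rho)$, which do not enter utilities. The matrix $P=(p_{ik})$ then satisfies

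$$\operatorname{Cov}(\langle P,Y\rangle,\langle P,Y'\rangle)=\langle Y,Y'\rangle+\rho\langle Y,Y'^{\top}\rangle .\tag{1}$$

In particular, $P$ is a $\sqrt2$-Lipschitz linear image of a standard Gaussian vector. Put

$$N=n/m,\qquad U=\sqrt{2N\log m},\qquad q(a,b)=a^2+2\rho ab+b^2 .$$

Agent $i$'s *value* for project $j$ is $v_i(j)=\sum_{k\in C_j}p_{ik}$. Her *social gap* is $g_i=\max_jv_i(j)-v_i(s_i)$. In a random assignment with $m$ large, a typical agent has $g_i\approx U$, so $U$ is the natural unit.

**Definition 1.** *A profile is an* $\varepsilon$-equilibrium *if $\mathsf{NG}\le\varepsilon U$. It is* $\varepsilon$-repairable *if moving at most $\varepsilon n$ agents turns it into an $\varepsilon$-equilibrium.*

**Asymptotics.** The notation $o(\cdot)$ and "with high probability" (whp) refer to $n\to\infty$ through multiples of a fixed $m$. For random quantities, $o(\cdot)$ is meant in probability. The term $o_m(1)$ tends to $0$ as $m\to\infty$. "For large $m$" means for all $m$ above a bound that depends on the parameters already chosen.

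### 3.3 EXISTENCE OF AN APPROXIMATE NASH EQUILIBRIUM

Call project $j$ *$\beta$-content* if

$$\big||C_j|-N\big|\le\beta N\qquad\text{and}\qquad\sum_{i\in C_j}(U-v_i(j))_+\le\beta NU .$$

Shared rewards force balanced teams, and almost every agent then has an outside option worth about $U$. This gives a necessary condition.

**Lemma 1.** *For every $\beta>0$ there is $\varepsilon>0$ such that, for large $m$, whp every $\varepsilon$-repairable profile has at least $(1-\beta)m$ projects that are $\beta$-content.*

**Theorem 1.** *If $\rho\ge0$, then for every $\varepsilon>0$ and large $m$, whp an $\varepsilon$-equilibrium exists. If $\rho<0$, there is $\varepsilon>0$ such that, for large $m$, whp none exists.*

### 3.4 SEQUENTIAL SELECTION ALGORITHM

A *kernel* $\alpha(t',t)\in[0,1]$ is the weight that an agent arriving at time $t$ gives to one who arrived at time $t'<t$. The *selfish* kernel is $\alpha=0$. The *considerate* kernel is

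$$\alpha(t',t)=\left(\frac{\xi(t)}{\xi(t')}\right)^2,\qquad\text{where } t=(1-\xi(t))^2\left(1+\frac{\xi(t)}2\right),\quad \xi(t)\in[0,1].$$

**Algorithm 1.** *Input:* a kernel $\alpha$, a number of groups $K$, and a tolerance $\eta$.

1. Split the agents into $K$ consecutive groups of nearly equal size. Put $t_a=(a-\frac12)/K$ and $\alpha_{ab}=\alpha(t_a,t_b)$. Agents in group 1 choose projects uniformly at random. Write $Q_{aj}$ for the agents of group $a$ who choose $j$.
2. For $b=2,\dots,K$, each agent $i$ in group $b$ joins the project maximising
$$Z_{ij}=\frac{\sum_{a<b}\sum_{k\in Q_{aj}}(p_{ik}+\alpha_{ab}\,p_{ki})}{\big(\sum_{a<b}|Q_{aj}|\,q(1,\alpha_{ab})\big)^{1/2}} .$$
If the denominator is zero, $Z_{ij}$ is an independent standard Gaussian.
3. All agents with $g_i>2\eta U$ move simultaneously to a project of highest value.
4. For $h=0,\dots,\lceil\log_2n\rceil$, repeat Step 3 with threshold $(5-2^{-h/3})\eta U$.

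We call Steps 1–2 the *pass* and Steps 3–4 the *repair*. The running time is $O(n^2\log n)$ on an input of size $n^2$.

#### 3.4.1 The Value Profile

Let $\sigma(t)^2=\int_0^tq(1,\alpha(t',t))\,dt'$. Appendix C shows that an agent arriving at time $t$ ends the pass with value close to $V(t)U$, where

$$V(t)=\underbrace{\frac1{\sigma(t)}\int_0^t\big(1+\rho\,\alpha(t',t)\big)\,dt'}_{A(t)}+\underbrace{\int_t^1\frac{\rho+\alpha(t,t')}{\sigma(t')}\,dt'}_{B(t)} .\tag{2}$$

The term $A$ comes from earlier agents, with $A(0)=0$, and $B$ comes from later ones. For the selfish kernel,

$$V(t)=1-(1-2\rho)(1-\sqrt t).\tag{3}$$

**Lemma 2.** *For the considerate kernel, $V\equiv1$ when $\rho=1/3$, and $V\ge1$ when $\rho\ge1/3$.*

*Proof.* Put $\kappa=3\rho-1$ and $H(\xi)=\sqrt{(1+\xi)^2+\kappa\xi}$. Since $dt=-\frac32(1-\xi^2)\,d\xi$,

$$\int_0^t\alpha\,dt'=\tfrac32\xi(1-\xi)^2,\qquad\int_0^t\alpha^2\,dt'=\tfrac12\xi(1-\xi)^2(1+2\xi),\qquad\sigma=(1-\xi)H(\xi).\tag{4}$$

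Therefore

$$A=(1-\xi)\,\frac{1+\xi+\kappa\xi/2}{H(\xi)},\qquad B=\frac32\int_0^\xi\Big(\rho+\frac{u^2}{\xi^2}\Big)\frac{1+u}{H(u)}\,du .$$

At $\kappa=0$ these equal $1-\xi$ and $\xi$. For $\kappa\ge0$, squaring shows that $1+\xi+\kappa\xi/2\ge H(\xi)$, so $A\ge1-\xi$. Also $H(u)\le(1+u)\sqrt{1+\kappa/4}$, so $B\ge\xi(1+\kappa/2)/\sqrt{1+\kappa/4}\ge\xi$. ∎

#### 3.4.2 Equilibrium Guarantees

**Theorem 2.** *Let $\rho\ge1/3$ and $\varepsilon>0$. There are $K$ and $\eta$ such that, for large $m$, whp Algorithm 1 with the considerate kernel returns an $\varepsilon$-equilibrium, and its repair moves at most $\varepsilon n$ agents.*

**Corollary 1.** *The same holds for the selfish kernel if $\rho\ge1/2$. If $\rho<1/2$, there is $\varepsilon>0$ such that, for all large $K$ and then large $m$, whp the outcome of the selfish pass is not $\varepsilon$-repairable.*

## 4 LIMITS OF ONLINE AND STABLE RULES

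A *rule* maps $P$, and possibly a random seed, to a profile, for each $n$. We place no limit on its running time.

A rule is *online* if $s_i$ depends only on the seed and the preferences among agents $1,\dots,i$. It is *$\Lambda$-Lipschitz* if it computes a mixed profile $\pi(P)$ that is $\Lambda$-Lipschitz in the Frobenius norms, and then samples each $s_i\sim\pi_i$ independently.

For example, consider dynamics in which each mixed profile is an $O(1)$-Lipschitz function of the earlier profiles $\pi$ and of the products $P\pi/\sqrt n$ and $P^\top\pi/\sqrt n$. This is the usual form of gradient, momentum and message-passing iterations. First project $P$ onto the convex set $\{\|P\|\le C\sqrt n\}$, which whp changes nothing. Then $T$ rounds are $e^{O(T)}$-Lipschitz, so a small constant times $\log n$ rounds gives $\Lambda=o(\sqrt n)$.

Our notion of stability is wider. Informally, as the preferences are revealed, the forecast of each team must sharpen in small steps.

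**Definition 2.** *An* exposure *is a filtration $\mathcal F_0\subseteq\dots\subseteq\mathcal F_L$, with $\mathcal F_0$ trivial, together with adapted matrices $0=P^0,\dots,P^L=P$. Each $P^l-P^{l-1}$ is independent of $\mathcal F_{l-1}$ and is distributed as $P$ multiplied entrywise by a deterministic symmetric matrix.*

*A rule is* gradual *if, for every $L$ and every project $j$, there is an exposure such that $x=\mathbf 1_{C_j}$ is $\mathcal F_L$-measurable and the forecasts $\mu^l=\mathbb E[x\mid\mathcal F_l]$ satisfy, for all $l$,*

$$\text{(G1)}\quad \mathbb E\|\operatorname{Cov}(x\mid\mathcal F_l)\|=o(n),\qquad\qquad\text{(G2)}\quad \|\mu^l-\mu^{l-1}\|^2\le\frac{\mathbb E|C_j|}L+o(n).$$

Here $\|\cdot\|$ denotes the Euclidean or operator norm.

**Proposition 1.** *Every $o(\sqrt n)$-Lipschitz rule is gradual. The pass of Algorithm 1 is both online and gradual.*

For a weight function $w:[0,1]\to[0,\infty)$, define

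$$R_w(t)=\Big(\int_0^tq\big(w(t),w(t')\big)\,dt'\Big)^{1/2}.$$

The lower bound ranks the members of a team by when they become predictable, and weights them by $w$ of their rank. A content team has weighted welfare at least about $NU\int w$. We show that these rules achieve at most about $NU\int R_w$. The next lemma separates the two quantities.

**Lemma 3.** *If $\rho<1/3$, there is a step function $w\ge0$ with $\int_0^1R_w<\int_0^1w$.*

*Proof.* Take $w=\max(\xi,\xi_0)^{-2}$. Where $\xi\ge\xi_0$, equation (4) gives $R_w=\sigma/\xi^2$ with $\sigma^2\le1-|\kappa|\xi(1-\xi)^2$. Hence

$$R_w-w\le-\frac{|\kappa|(1-\xi)^2}{2\xi}.$$

The integral over this range tends to $-\infty$ as $\xi_0\to0$.

Where $\xi<\xi_0$, use $q(1,c)\le1+3c$ for $c\in[0,1]$. It gives $R_w-w\le\frac32\int_0^1w\le9/(2\xi_0)$. This range has length at most $3\xi_0/2$, so it contributes at most $7$. Choose $\xi_0$ small and approximate $w$ uniformly by a step function. ∎

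**Theorem 3.** *Let $\rho<1/3$. There is $\varepsilon>0$ such that, for large $m$ and every online or gradual rule, whp the output is not $\varepsilon$-repairable.*

By Theorem 2 and Proposition 1, the threshold $1/3$ is exact for each of the two classes. By Theorem 1, both classes miss equilibria that exist throughout $0\le\rho<1/3$.

## 5 CONCLUSION

Typical hedonic project games need much less than a potential function. Reciprocity $0$ suffices for approximate pure equilibria to exist, $1/3$ for considerate agents to find them, and $1/2$ for one selfish pass.

The results concern Gaussian preferences, equal rewards, and the limit $n\to\infty$ followed by $m\to\infty$. Theorem 3 does not cover all polynomial-time algorithms. Exact equilibria, unequal rewards and long runs of best-response dynamics remain open.

## APPENDIX

We use Gaussian concentration throughout. If $f$ is a $\Lambda$-Lipschitz function of a standard Gaussian vector, then $\operatorname{Var}f\le\Lambda^2$ and $\mathbb P(|f-\mathbb Ef|\ge t)\le2e^{-t^2/(2\Lambda^2)}$.

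Constants $C,c>0$ do not depend on $n$, $m$ or the tolerances. We write $G_S$ for the restriction of a matrix $G$ to $S\times S$. Whp all diagonal entries of $P$ are $O(\sqrt{\log n})=o(U)$.

### A UNIFORM ESTIMATES

**Lemma 4.** *Let $m\ge3$, and let $G$ be a centred Gaussian $n\times n$ matrix with $\operatorname{Var}\langle G,Y\rangle\le2\|Y\|_F^2$ for all $Y$. Each of the following holds whp.*

*(a) For a given $M\ge N$ and a given set $S$ with $|S|\le M$, we have $\|G_S\|\le C\sqrt M$.*

*(b) For all $M\ge N$, all $S$ with $|S|\le M$, and all $Y$ supported on $S\times S$ with rank at most $\log m$,*
$$|\langle G,Y\rangle|\le C\sqrt{M\log m}\,\|Y\|_F .$$

*(c) For all $1\le k\le n$ and all $y\in\{0,\pm1\}^n$ with at most $k$ nonzero entries, fewer than $k/(2m)$ entries of $Gy$ exceed $C\sqrt{mk\log(en/k)}$ in absolute value.*

*Proof.* A union bound over two $1/4$-nets of the sphere gives (a), and also $\mathbb E\|G_S\|\le C\sqrt M$.

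For fixed $S$, the supremum in (b) over $\|Y\|_F=1$ is $\sqrt2$-Lipschitz and at most $\sqrt{\log m}\,\|G_S\|$. There are at most $(em)^M$ sets, so concentration gives (b).

For (c), put $k'=\lceil k/(2m)\rceil$. There are at most $(2en/k)^{2k}$ pairs $(y,y')$ in which $y'$ is a sign vector on $k'$ coordinates. Each $y'^\top Gy$ has variance at most $2kk'$. A union bound, summed over $k$, gives $y'^\top Gy\le Ck\sqrt{k'\log(en/k)}$ for all pairs. Divide by $k'$. ∎

**Proof of Lemma 1.** Let $\varepsilon$ be small and let $\mathbf s^*$ be an $\varepsilon$-equilibrium.

*Balance.* Let the smallest and largest teams have sizes $a\le N\le b$. Average, over the largest team, the gain from moving to the smallest. The social part is at most $\sqrt2\|P\|+o(U)\le C\sqrt n$ in absolute value. Hence $n/(a+1)-n/b\le C$, and every team has size $(1+O(1/m))N$.

*Outside options.* Fix any profile with such sizes, a set $I$ of $\lceil\varepsilon n\rceil$ agents, and a set $J$ of $\lceil\varepsilon m\rceil$ projects. Let

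$$F^2=\sum_{i\in I,\,j\in J}\big(v_i(j)-(1-\varepsilon)U\big)_+^2 .$$

For large $m$, each term exceeds $N$ with probability at least $m^{-1+\varepsilon}$, so $\mathbb EF^2\ge\varepsilon^2nNm^\varepsilon$. Since $F$ is $C\sqrt N$-Lipschitz, $\mathbb P(F=0)\le2\exp(-c\varepsilon^2nm^\varepsilon)$. For large $m$ this survives a union bound over all $m^n2^n2^m$ choices.

Apply this to $\mathbf s^*$, with $J$ its smallest teams. An agent outside these teams loses only $o(1)$ in reward by joining one of them. So all but $3\varepsilon n$ agents have value at least $(1-3\varepsilon)U$ for their own project. Call the others *exceptional*.

*Moving a few agents.* Let $\mathbf s$ be within $\varepsilon n$ moves of $\mathbf s^*$. For all but $C\sqrt\varepsilon\,m$ projects, at most $\sqrt\varepsilon N$ agents of $S=C_j\cup C_j^*$ are exceptional or moved. For such a project, Lemma 4(b) gives $\|P_S\|\le CU$.

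By Cauchy–Schwarz, the values for $j$ in the two profiles differ on $S$ by at most $C\varepsilon^{1/4}NU$ in $\ell_1$. The values of the exceptional and moved agents also have $\ell_1$ norm at most $C\varepsilon^{1/4}NU$. So the project is $C\varepsilon^{1/4}$-content. ∎

### B THE REPAIR

Consider a random matrix $P$ and a profile whose teams are each divided into $K$ *cells*. Let $\Pi$ be the orthogonal projection onto vectors that are constant on cells, and let $\Pi^\perp=I-\Pi$. For deterministic cells, (1) shows that $\Pi^\perp P\Pi^\perp$ is independent of $(P\Pi,\Pi P)$.

Call the matrix and cells *$\eta$-settled* if the following two conditions hold.

**(S1)** Given the cells, $P\Pi$ and $\Pi P$, the matrix $\Pi^\perp P\Pi^\perp$ has the law it has under (1) for deterministic cells. Moreover, whp $\|P_S\|\le CU$ whenever $|S|\le3N$.

**(S2)** Record for each agent $i$ her cell and her normalised cell sums $\big(N^{-1/2}\sum_{k\in Q}p_{ik}\big)_Q$. The empirical law of these records converges in probability to a deterministic law with the following properties.

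- It is uniform on cells and invariant under relabelling the projects.
- The vector of values has a density.
- The event $g_i>2\eta U$ has probability $o_m(1)$.
- Some cell sum exceeds $C_KU$ in absolute value with probability at most $m^{-4}$, where $C_K$ depends only on $K$.

**Lemma 5.** *Start from an $\eta$-settled instance with $m$ large. Whp Step 3 moves $o_m(1)n$ agents, leaves all team sizes $N+o(n)$, and leaves at most $m^{-3}n/2$ agents with $g_i>3\eta U$.*

*Proof.* By (S2), each project gains and loses the same limiting fraction of agents. Let $y$ be the change in the membership vector of one project. Then $\|y\|_1=\|y\|^2\le\varphi N$ for some $\varphi=o_m(1)$. Write

$$Py=P\Pi y+\Pi P\Pi^\perp y+\Pi^\perp P\Pi^\perp y .$$

The absolute values of the cell averages of $y$ sum to at most $2K\varphi$. So the first term is at most $2K\varphi C_KU$ in absolute value, except on a set of at most $2m^{-4}n$ agents. This set is the same for all projects.

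On a cell $Q$, the second term equals $\mathbf 1_Q^\top P(y-\Pi y)/|Q|$. By (S1), its absolute value is at most $C(\sqrt{K\varphi}+K\varphi)U$.

The vector $y$ is determined by the cells and $P\Pi$. So the third term is conditionally a centred Gaussian vector with covariance at most $2\varphi NI$. For large $m$, each entry exceeds $\eta U/20$ in absolute value with probability at most $m^{-6}$. Apply concentration to a Lipschitz approximation of the count. Whp at most $2m^{-6}n$ entries exceed $\eta U/10$.

Summing over projects, all but $m^{-3}n/2$ agents see every value change by at most $\eta U/2$. Their new social gaps are at most $3\eta U$. ∎

**Lemma 6.** *Let $P$ have the law (1) and let $m$ be large. Whp the following holds for every profile whose team sizes are within $m^{-3}n$ of $N$ and in which at most $m^{-3}n$ agents have $g_i>4\eta U$. Step 4 moves at most $2m^{-3}n$ agents and ends at a $6\eta$-equilibrium.*

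*Proof.* We show by induction that at most $k_h=2^{-h}m^{-3}n$ agents move in round $h$. Apply Lemma 4(c) to each project. Apart from fewer than $k_h/2$ agents, round $h$ changes every value by at most

$$C\sqrt{mk_h\log(en/k_h)}\le Cm^{-1/2}2^{-h/3}U .$$

For large $m$, twice this amount is less than the increase in the threshold. So only the excepted agents can move in the next round.

The process stops once $k_h<1$, with all $g_i\le5\eta U$. Team sizes remain within $3m^{-3}n$ of $N$. Reward shares therefore differ by $O(\sqrt n/m)=o_m(1)U$. ∎

### C PROOFS OF THEOREM 2 AND COROLLARY 1

Given all preferences and choices among earlier agents, $Z_{i1},\dots,Z_{im}$ are independent standard Gaussians. So the choices made in the pass are independent and uniform, and every cell $Q_{aj}$ has size $N/K+o(n)$.

*Conditioning.* Fix a possible outcome $\mathbf s$ with such sizes, and define the scores using its cells. Different scores use disjoint pairs of agents, so they are independent. The pass returns $\mathbf s$ exactly when group 1 chooses accordingly and $\arg\max_jZ_{ij}=s_i$ for every later agent.

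Conditioning on this event leaves the score vectors of different agents independent. It does not affect the Gaussian residual of $P$ after regression on all the scores. The scores are functions of $(P\Pi,\Pi P)$, so (S1) holds, using Lemma 4(b).

*The limiting law.* Let $\sigma_b^2=K^{-1}\sum_{a<b}q(1,\alpha_{ab})$, and let $e_m$ be the expected maximum of $m$ independent standard Gaussians. Take $i\in Q_{aj}$. By regression, and the law of large numbers for the scores of later agents, her normalised sum over $Q_{bj'}$ converges to a centred Gaussian residual plus

$$\begin{cases}\dfrac{1+\rho\alpha_{ba}}{K\sigma_a}\,Z_{ij'}&b<a,\\[2mm] 0&b=a,\\[1mm] \dfrac{\rho+\alpha_{ab}}{K\sigma_b}\,e_m&b>a,\ j'=j,\\[2mm] -\dfrac{\rho+\alpha_{ab}}{K\sigma_b}\,\dfrac{e_m}{m-1}&b>a,\ j'\ne j.\end{cases}$$

Residuals belonging to different agents have covariance $O(1/n)$. Any two agents are therefore asymptotically independent, and Chebyshev's inequality gives convergence of the empirical law.

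The limit is symmetric in the projects. The sums with $b=a$ give the values a density. Gaussian tails give the required bound on the cell sums.

*Values.* Let $A_a$ and $B_a$ be the sums of the coefficients in the first and third lines. The agent's normalised value for her own project is $A_a\max_{j'}Z_{ij'}+B_ae_m$ plus a centred Gaussian of variance at most $1$. So, with probability $1-o_m(1)$,

$$v_i(s_i)=(A_a+B_a+o_m(1))\,U.$$

Her normalised value for $j'\ne j$ is $A_aZ_{ij'}$, plus an independent centred Gaussian of variance at most $1-A_a^2$, plus $o_m(1)$. The conditional density of $Z_{ij'}$ is at most $m/(m-1)$ times the standard one. By a union bound, with probability $1-o_m(1)$ all her other values are at most $(1+\eta/2)U$.

If $K\to\infty$ and $t_a\to t$, then $A_a+B_a\to V(t)$ by dominated convergence. Here we use $\sigma_b^2\ge(b-1)/K$, which holds in all the cases considered.

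*Conclusion.* Suppose $V\ge1$. Choose $\eta=\varepsilon/6$, and then $K$ with $\min_a(A_a+B_a)\ge1-\eta/2$. Now (S2) holds, and Lemmas 5 and 6 apply. With Lemma 2 and (3), this proves Theorem 2 and the first part of Corollary 1.

Finally, take the selfish kernel with $\rho<1/2$. By (3), $V\le1-(1-2\rho)/2$ on the first quarter of every team. So for large $K$ and $m$, whp no project is $(1-2\rho)/10$-content. Apply Lemma 1. ∎

### D PROOF OF THEOREM 1

**The case $\rho<0$.** For a set $S$, the sum $\sum_{i,k\in S}p_{ik}$ has variance $(1+\rho)|S|^2$. There are at most $(em)^{(1+\beta)N}$ sets of size at most $(1+\beta)N$. Whp all their sums are therefore at most

$$(1+\beta)^{3/2}\sqrt{1+\rho}\,(1+o_m(1))\,NU .$$

A $\beta$-content team has sum at least $(1-2\beta)NU$. This is impossible for small $\beta$, and Lemma 1 applies.

**The case $\rho\ge0$.** Let $\eta=\varepsilon/6$, with $\varepsilon<1$. In the *planted model*, choose a uniformly random profile $\mathbf s$ with equal team sizes, and add

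$$(1-\eta)\frac UN\Big(\mathbf 1\{s_i=s_k\}-\frac1m\Big)$$

to each $p_{ik}$. An agent's values are then asymptotically independent Gaussians of variance $N$, with her own project ahead by $(1-\eta)U$ in mean. The shift is constant on pairs of teams, and its entries are at most $U/N$ in absolute value. So the planted instance is $\eta$-settled with $K=1$.

Let $\mathcal E$ be the set of matrices that admit a profile with team sizes within $m^{-3}n$ of $N$ and with at most $m^{-3}n/2$ social gaps above $3\eta U$. By Lemma 5, $\mathcal E$ has planted probability $1-o(1)$.

*A truncated likelihood ratio.* Represent $P$ linearly by a standard Gaussian vector $G$. Let $f_j$ be the unit vector that represents the standardised sum of $P$ over $C_j\times C_j$. Let $f_0$ be the one for the sum of all entries. Put

$$\bar f_j=f_j-f_0/m,\qquad b=\frac{(1-\eta)U}{\sqrt{1+\rho}},\qquad a=b\sum_j\bar f_j .$$

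Planting shifts $G$ by $a$. Define

$$\mathcal L_{\mathbf s}=e^{\langle a,G\rangle-\|a\|^2/2}\;\mathbf 1\{\langle G-a,\bar f_j\rangle\le0\ \text{for all }j\},\qquad\mathcal L=\mathbb E_{\mathbf s}\mathcal L_{\mathbf s}.$$

The Gram matrix of the $\bar f_j$ is nonsingular and does not depend on $n$. So the indicator has a fixed positive planted probability, and $\mathbb E[\mathcal L\mathbf 1_{\mathcal E}]$ is bounded away from zero.

*Its second moment.* For two profiles, put $\omega_{jk}=|C_j\cap C'_k|/N$. Then $\langle\bar f_j,\bar f'_k\rangle=\omega_{jk}^2-m^{-2}$.

The entries $\omega_{jk}>1/2$ form a matching. On each such pair set $\lambda_j=\lambda'_k=\omega_{jk}^2/(1+\omega_{jk}^2)$, and set all other multipliers to zero. Let $d=b\sum_j\lambda_j\bar f_j$, and define $d'$ likewise. The first indicator is at most $e^{-\langle d,G-a\rangle}$, and similarly for the second. Therefore

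$$\log\mathbb E[\mathcal L_{\mathbf s}\mathcal L_{\mathbf s'}]\le\langle a-d,a'-d'\rangle+\tfrac12\|d\|^2+\tfrac12\|d'\|^2 .$$

After division by $b^2$, the contributions are as follows.

- A matched entry contributes at most $\omega^2/(1+\omega^2)\le\omega/2$.
- Any other entry contributes at most $\omega^2$.
- The centring contributes at most $-1+(\text{number of matched entries})/m$.

Since $\sum_{j,k}(m^{-2}-2\omega_{jk}/m)=-1$, the total is at most $\sum_{j,k}\phi(\omega_{jk})$, where

$$\phi(\omega)=\begin{cases}(\omega-1/m)^2&\omega\le1/2,\\ \omega/2+m^{-2}&\omega>1/2.\end{cases}$$

There are $n^{O(1)}$ overlap matrices. Each has probability at most $n^{O(1)}\exp\big(-N\sum_{j,k}I(\omega_{jk})\big)$, where $I(\omega)=\omega\log(m\omega)-\omega+1/m$.

For large $m$ we have $b^2\phi\le NI$ on $[0,1]$. Indeed, $b^2\le2(1-\eta)^2N\log m$, and:

- for $\omega\ge m^{-\eta}$, we have $I(\omega)\ge\omega((1-\eta)\log m-1)$ and $\phi(\omega)\le\omega/2+m^{-2}$;
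- for $\omega<m^{-\eta}$, we have $I''\ge m^\eta$, and hence $I\ge m^\eta\phi/2$.

Thus $\mathbb E\mathcal L^2\le n^{O(1)}$. By Cauchy–Schwarz, $\mathbb P(\mathcal E)\ge n^{-O(1)}$.

*Amplification.* Apply concentration to the Frobenius distance from $\mathcal E$. Whp $P$ is within $o(\sqrt n)$ of a matrix in $\mathcal E$. Take that matrix's profile. Passing to $P$ changes its table of values by $o(n)$ in Frobenius norm. So only $o(n)$ social gaps change by more than $\eta U$. Lemma 6 now gives an $\varepsilon$-equilibrium. ∎

### E PROOFS FOR SECTION 4

#### E.1 Proof of Proposition 1

For a Lipschitz rule, reveal $P$ along a matrix Brownian motion, and then reveal the sampled choices one at a time. At every stage, the Gaussian variance bound gives $\|\operatorname{Cov}(x\mid\mathcal F)\|\le2\Lambda^2+1$. This proves (G1).

The quantity $\mathbb E\|\mu\|^2$ increases to $\mathbb E|C_j|$, with jumps of at most $1$. Choose $L$ cuts at which its increments are at most $\mathbb E|C_j|/L+1$. These increments equal $\mathbb E\|\mu^l-\mu^{l-1}\|^2$.

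Given the Gaussians, $\|\mu^l-\mu^{l-1}\|^2$ is a sum of $n$ independent bounded terms. Its conditional mean is $O(\Lambda\sqrt n)$-Lipschitz in the Gaussians. So its fluctuations are $o(n)$, which proves (G2).

The pass is online by construction. To see that it is gradual, reveal the agents in $L$ nearly equal batches, each with its seeds and its preferences to and from all agents revealed so far. The unrevealed choices remain independent and uniform. So the conditional covariance is diagonal, and each squared increment is at most $N/L+o(n)$. ∎

#### E.2 Proof of Theorem 3 for online rules

From now on, fix $w$ from Lemma 3. Constants may depend on $w$.

Give the $a$-th member of a team the weight $w(a/N)$ if $a\le N$, and weight $0$ otherwise. Let $W=\sum_iw_iv_i(s_i)$, ignoring the negligible diagonal.

Given the past, the increase in $W$ if agent $i$ joins project $j$ is a centred Gaussian $Y_{ij}$ with standard deviation $\sigma_{ij}\le C\sqrt N$. If she would be member $a\le N$, then $\sigma_{ij}=\sqrt N(R_w(a/N)+o(1))$.

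By Gaussian tails, $\max_j(Y_{ij}-\sigma_{ij}\sqrt{2\log m})_+$ has conditional second moment at most $CN$. By Chebyshev's inequality for martingales, its sum over $i$ is whp at most $Cn\sqrt N$.

Suppose that $(1-\beta)m$ projects are $\beta$-content. Then at most $2\beta n$ agents have rank above $N$, so

$$W\le nU\Big(\int R_w+C\beta+o_m(1)\Big).$$

Each content team contributes at least $NU(\int w-C\beta)$ to $W$. By Lemma 4(b), any other team contributes at least $-CU\max(|C_j|,N)$. Hence $W\ge nU(\int w-C\beta)$.

For small $\beta$ and large $m$, the two bounds contradict Lemma 3. Lemma 1 finishes the proof. ∎

#### E.3 Unpredicted members have ordinary scores

Fix a gradual rule, a project $j$ and an exposure. If $f$ is $\mathcal F_l$-measurable and $\|f\|^2=O(n)$, then (G1) and Jensen's inequality give

$$\langle f,\mu^{l'}-\mu^l\rangle=o(n)\qquad\text{for all }l'\ge l.\tag{5}$$

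This includes the case $\mu^L=x$.

Let $S_0\subseteq\dots\subseteq S_{L-1}$ be adapted sets, whp of size at most $M$, where $M\ge N$. At each step $l\ge1$ we are given at most $A$ *tests*. A test is an $\mathcal F_{l-1}$-measurable array $(a_k,b_k)_{k\in S_{l-1}}$ with entries in a fixed finite set. An agent $i\notin S_{l-1}$ *exceeds* the test if

$$\sum_k\big(a_kP^l_{ik}+b_kP^l_{ki}\big)>z\Big(2\log m\sum_kq(a_k,b_k)\Big)^{1/2}.$$

She is *flagged at step $l$* if she exceeds some test and $\mu_i^{l-1}<\theta$.

**Lemma 7.** *Fix $z>1$, $\theta$, $L$, $A$, $M/N$ and the finite set. For large $m$, whp at most $10\theta M/(z^2-1)$ members of $C_j$ are ever flagged.*

*Proof.* Put $\zeta=(z^2-1)/3$. Let $\psi_{il}$ be the probability, given $\mathcal F_{l-1}$, that $i$ exceeds a test at step $l$. Set $\psi_{il}=0$ if $i\in S_{l-1}$. It is a function of $P^{l-1}$, the set and the tests. Let

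$$F_i=\max_l\min(1,m^\zeta\psi_{il}).$$

First evaluate these functions at deterministic sets and tests. Each pair of agents is then used only by the one who enters the sets later, so the $F_i$ are independent. Gaussian tails give $\mathbb E\sum_iF_i\le LANm^{-2\zeta}$.

The Chernoff bound $\mathbb P(X\ge t)\le(e\,\mathbb EX/t)^t$ now shows that $\sum_iF_i\ge3M/\zeta$ has probability at most $m^{-3M}$ for large $m$. There are at most $m^{2M}$ choices of sets and tests. So whp $\sum_iF_i\le3M/\zeta$ for the actual choice as well.

Call $i$ a *suspect* if, at some step, $\psi_{il}\ge m^{-\zeta}$ and $\mu_i^{l-1}<\theta$. There are at most $3M/\zeta$ suspects. Group them by their first such step and apply (5) to each group. At most $3\theta M/\zeta+o(n)$ of them belong to $C_j$.

At any one step, the probabilities $\psi_{il}<m^{-\zeta}$ sum to at most $3m^{-\zeta}M/\zeta$. The corresponding events are conditionally independent. So whp at most $3Lm^{-\zeta}M/\zeta+o(n)$ other agents are flagged. Add the two counts and take $m$ large. ∎

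#### E.4 Proof of Theorem 3 for gradual rules

Take $\eta$ small and set

$$\theta=\eta^7,\qquad\theta'=\eta^4,\qquad L=\lceil\eta^{-9}\rceil,\qquad M=2N/\theta .$$

We show that, for large $m$, whp no project is $\eta/2$-content. Lemma 1 then gives the theorem.

Fix $j$ and put $n_j=\mathbb E|C_j|$. By (5), $|C_j|=n_j+o(n)$. We may therefore assume $|n_j-N|\le\eta N$.

**Ranks and weights.** Let $D_l$ be the set of agents whose forecast first reaches $\theta$ at step $l$, and let $S_l=D_0\cup\dots\cup D_l$. Then $C_j\subseteq S_L$.

For a vector $u$, write $u_S$ for its restriction to $S$, extended by zero. Put $y^l=\mu^l_{D_l}$ and $y=\sum_ly^l$. By (5), $\|y\|_1$ and every $\|\mu^l\|_1$ equal $n_j+o(n)$. Hence whp $|S_L|\le M$.

Define $S'_l\subseteq S_l$ in the same way, using $\theta'$ in place of $\theta$. Then whp $|S'_L|\le2N/\theta'$.

Order $S_L$ by entry step, breaking ties by index. Set

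$$\tau_i=\min\Big(1,\ \frac1{n_j}\sum_{k\text{ before }i}y_k\Big),\qquad w_i=w(\tau_i).$$

Each weight is known when its agent enters. Since $y_i\le1$, sums weighted by $y$ are Riemann sums. With (5), this gives $\sum_ix_iw_i=n_j\int w+o(n)$. So if the project is $\eta/2$-content,

$$W:=\sum_{i\in C_j}w_iv_i(j)\ \ge\ NU\Big(\int w-C\eta\Big).\tag{6}$$

We now bound $W$ from above. Define $\mathcal B(u,v)=\sum_{i,k}u_iv_k(w_ip_{ik}+w_kp_{ki})$. Then

$$W=\sum_{l=0}^L\mathcal B\big(x_{D_l},\,x_{S_{l-1}}+\tfrac12x_{D_l}\big),\qquad S_{-1}=\emptyset.\tag{7}$$

Take $\log m\ge2L+2$. Suppose the vectors $u^l$ have disjoint supports, and all $u^l,v^l$ are supported in one set of size at most $M'$, where $M'\ge N$. Lemma 4(b) then gives

$$\Big|\sum_l\mathcal B(u^l,v^l)\Big|\le C\sqrt{M'\log m}\,\Big(\sum_l\|u^l\|^2\|v^l\|^2\Big)^{1/2}.\tag{8}$$

**Step 1: remove flagged agents.** For $l\ge1$, round $\mu^{l-1}_{S_{l-1}}$ down to multiples of $\theta^2$, and call the result $\nu^l$. Its *large part* consists of the entries that are at least $\theta'$. Its *small part* consists of the rest.

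For each of the finitely many values $\omega$ of $w$, form the test $(\nu^l_k\omega,\ \nu^l_kw_k)_k$. Apply Lemma 7 twice:

- to the large part, with the sets $S'_l$ and $z=1+\eta$;
- to the small part, with the sets $S_l$ and $z=1/\eta$.

Each application flags at most $C\eta^2N$ members of $C_j$.

Let $E_l\subseteq D_l$ consist of the agents not flagged at step $l$, with $E_0=D_0$. This set is $\mathcal F_l$-measurable. Replace the first argument in (7) by $x_{E_l}$. By (8) with $M'=2N$, the sum changes by at most $C\eta NU$.

**Step 2: replace membership by its forecast.** Let $T_l$ consist of the top $\lfloor\log m\rfloor$ singular components of $P^l_{S_l}$. Lemma 4(b), applied to $P^l$, gives $\|T_l\|_F\le C\sqrt{M\log m}$. So all remaining singular values are at most $C\sqrt M$.

The matrix $P-P^l$ is independent of $S_l$, so Lemma 4(a) gives

$$\|(P-P^l)_{S_l}\|\le C\sqrt M .\tag{9}$$

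Thus $P_{S_l}$ is within $C\sqrt M$ of the $\mathcal F_l$-measurable matrix $T_l$. The rank of $T_l$ does not grow with $n$.

Apply (5) to the singular vectors of $T_l$, scaled by $\sqrt n$ and multiplied by the relevant weights and indicators. In the part of the $l$-th term given by $T_l$, replacing $x$ by $\mu^l$ costs $o(n^{3/2})$. The remainders cost at most $CLN\sqrt M=o_m(1)NU$ in total. Since $T_0=0$, for large $m$ we obtain

$$W\le\sum_{l=1}^L\mathcal B\big(y_{E_l},\ \mu^l_{S_{l-1}}+\tfrac12y^l\big)+C\eta NU .$$

**Step 3: use the previous forecast.** By (G2),

$$\|\mu^l_{S_{l-1}}-\nu^l\|^2\le CN(L^{-1}+\theta^2).$$

Also $\sum_l\|y^l\|^2\le2N$. On $D_l$ we have $\mu^{l-1}<\theta$, so $\|y^l\|^2\le2\theta^2|D_l|+CN/L$. It follows that

$$\sum_{l\ge1}\|y^l\|^4\le CN^2(\theta^2+L^{-1}).$$

By (8) with $M'=M$, replacing each second argument by $\nu^l$ costs at most

$$CNU\sqrt{(L^{-1}+\theta^2)/\theta}\le C\eta NU .$$

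By (9), we may also replace $P$ by $P^l$ in the $l$-th term. Therefore

$$W\le\sum_{l=1}^L\sum_{i\in E_l}y_i\sum_k\nu^l_k\big(w_iP^l_{ik}+w_kP^l_{ki}\big)+C\eta NU .\tag{10}$$

**Step 4: apply the tests.** An agent $i\in E_l$ has $\mu_i^{l-1}<\theta$ and is not flagged, so she exceeds no test.

The small part of $\nu^l$ has squared norm at most $2\theta'N$. It therefore contributes at most $C\eta^{-1}\sqrt{\theta'}\,U=C\eta U$ to her inner sum in (10).

For the large part, use $q\ge0$, equation (5), and the fact that all of $S_{l-1}$ precedes $i$:

$$\sum_k(\nu_k^l)^2q(w_i,w_k)\le\sum_{k\in S_{l-1}}\mu_k^{l-1}q(w_i,w_k)=\sum_{k\in S_{l-1}}y_k\,q(w_i,w_k)+o(n)\le n_jR_w(\tau_i)^2+o(n).$$

This is uniform in $i$, because $w$ takes finitely many values. Her inner sum is therefore at most $(R_w(\tau_i)+C\eta)U$. Summing against $y$ gives

$$W\le NU\Big(\int R_w+C\eta\Big).$$

For small $\eta$, this contradicts (6) and Lemma 3. So whp project $j$ is not $\eta/2$-content. A union bound over the $m$ projects completes the proof. ∎
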